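# Sample size thresholds for the estimation of symmetric kernel functions of Gaussian and stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much data is needed, in the worst case, to estimate a symmetric compactly supported moving average kernel up to sign. For a Gaussian field observed on $\{1,\dots,T\}^d$ whose kernel is a step function on $n^d$ unit cubes, there is a sharp threshold at $\log T\sim\pi\sqrt{n/(2d-1)}$. Below it, some orthogonal kernels are asymptotically indistinguishable. Above it, a weighted least squares estimator attains the parametric rate up to logarithmic factors, uniformly over all such kernels. For symmetric $\alpha$-stable fields with known $\alpha\in(1,2]$, the threshold is the minimum of this value and $d^{-1}\log(1/(2-\alpha))$, up to a term $O(\log n)$. For Gaussian fields observed on all of $[0,T]^d$, with symmetric kernels of fixed support in a Sobolev ball of order $s$, the minimax rate is $(\log T)^{-2s}$.

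*Keywords:* Random field, moving average, kernel function, minimax estimation, sign retrieval, rational approximation

*2020 MSC:* 62M40, 62C20, 60G52, 41A20

## 1. Introduction

Let $M$ be a symmetric $\alpha$-stable random measure on $\mathbb R^d$, $1<\alpha\le2$, normalized so that $M(A)$ has characteristic function $\exp(-|A||u|^\alpha/2)$, where $|A|$ is the Lebesgue measure of $A$. Consider the random field
$$X(t)=\int_{\mathbb R^d}f(t-x)\,M(dx),\qquad t\in\mathbb R^d,$$
with an unknown real kernel function $f$ which is symmetric and compactly supported. Since $f$ and $-f$ give the same law, we measure errors by $\rho(f,g)=\min\{\|f-g\|,\|f+g\|\}$, where $\|\cdot\|$ is the $L^2$-norm.

Karcher and Spodarev (2011) take $f$ to be a step function on $n^d$ cubes and compute its values recursively from the covariation function. They prove consistency for each fixed kernel and observe that the result is very sensitive to a cut-off parameter. Kampf et al. (2021) avoid the recursion by using the periodogram, but they require the Fourier transform $F$ of $f$ to be non-negative. Neither paper says how much data is needed to resolve an arbitrary symmetric kernel. This is the question we answer.

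The difficulty is greatest for $\alpha=2$. The law of $X$ then depends only on the spectral density $F^2$. As $F$ is real and analytic, $F^2$ determines $\pm F$, but the sign changes of $F$ have to be found from noisy data. Under additive errors this problem is exponentially unstable, see Cahill et al. (2016, Example 2.11). However, a spectral density can be estimated with small *relative* error, at a resolution limited by the window. Two kernels are therefore hard to distinguish when the quotient of their Fourier transforms is close to $+1$ on one set and close to $-1$ on nearly all of its complement. This leads to rational approximation of the sign function, cf. Newman (1964) and Vyacheslavov (1977).

We prove three results. Throughout, $T$ is the side length of the observation window and
$$\tau=\log T,\qquad \tau_n=\pi\sqrt{\frac{n}{2d-1}}.$$

* For $\alpha=2$, symmetric step kernels on $n^d$ unit cubes and observations on the integer lattice, the worst-case relative error drops from a constant to $T^{-d/2+o(1)}$ as $\tau/\tau_n$ passes $1$ (Theorem 1). No assumption is made on the zeros of $F$ or on the boundary values of $f$.
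* In the same setting with known $\alpha\in(1,2]$, the critical value of $\tau$ is asymptotically $\min\{\tau_n,d^{-1}\log(1/(2-\alpha))\}+O(\log n)$ (Theorem 2).
* For $\alpha=2$, continuous observation and symmetric kernels on a fixed cube in a Sobolev ball of order $s$, the minimax risk is of order $\tau^{-2s}$ (Theorem 3).

The Gaussian upper bounds rest on an inequality which limits how quickly a rational function can pass from small to large values (Lemma 1).

We put $Q_r=[-r,r]^d$. The letters $c,C$ denote positive constants depending only on $d$, and in Section 3 also on $s$. We write $a\preceq b$ if $a\le\tau^Cb$ for large $T$.

## 2. Estimation of step kernel functions

Divide $Q_{n/2}$ into $n^d$ unit cubes. Let $\mathcal S_n$ be the space of symmetric functions which are constant on these cubes and vanish elsewhere. The values of $f\in\mathcal S_n$ are denoted by $f_{\mathbf j}$, $\mathbf 1\le\mathbf j\le\mathbf n$, so that $f_{\mathbf j}=f_{\mathbf n+\mathbf 1-\mathbf j}$. We observe
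$$X(t)=\sum_{\mathbf 1\le\mathbf j\le\mathbf n}f_{\mathbf j}Z_{t-\mathbf j},\qquad t\in\{1,\dots,T\}^d,$$
where the $Z_t$ are independent with characteristic function $\exp(-|u|^\alpha/2)$. The law of this sample is denoted by $\mathbb P_f$. In this section we put
$$F(\omega)=\sum_{\mathbf j}f_{\mathbf j}\,e^{-i\langle\mathbf j-(\mathbf n+\mathbf 1)/2,\,\omega\rangle},$$
and $G$ is associated with $g\in\mathcal S_n$ in the same way. These functions are real and even, and $F^2$ and $G/F$ are functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. If $\mu$ is the uniform distribution on $\mathbb T^d$, then
$$\int F^2\,d\mu=\|f\|^2,\qquad \max F^2\le n^d\|f\|^2.\tag{1}$$

### 2.1. Two-step algorithm

Let $\alpha=2$ and $n\le d\tau^2$, and let $T$ be large. Put
$$k=\lceil\tau^4\rceil,\qquad L=\lceil\tau^2\rceil,\qquad b=\lfloor T/\tau^7\rfloor,\qquad\delta=2\pi/b.$$
Let $h$ be the $k$-fold convolution of the uniform distribution on $Q_b\cap\mathbb Z^d$. Let $h'$ be the convolution of $h$ with the uniform distribution on the set $Q_{2kb+n}\cap\mathbb Z^d$, whose cardinality we call $N_0$. Choose lattice points $t_0,\dots,t_L$ such that the cubes $t_l+\operatorname{supp}h'$ lie in the window and are at least $n$ apart in the maximum norm. The observations in different cubes are then independent. Define
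$$Y_l(\omega)=\sum_th(t)X(t_l+t)e^{-i\langle t,\omega\rangle},$$
and define $Y_l'$ in the same way with $h'$.

**Step 1.** We estimate the local order of magnitude of the spectral density. With $[\omega]$ a point of the grid $\delta\mathbb Z^d$ nearest to $\omega$, put
$$w(\omega)=\sum_{l=1}^L\int_{[\omega]+Q_{3\delta}}|Y_l|^2\,d\mu.$$

**Step 2.** Put $I=N_0\operatorname{Re}(Y_0\overline{Y_0'})$. Let $\hat f$ be a measurably chosen minimizer of
$$\int(I-G^2)^2\,w^{-2}\,d\mu,\qquad g\in\mathcal S_n.\tag{2}$$

The use of tapers for spectra with a large dynamic range is classical, see Dahlhaus (1988). The pair $h,h'$ produces a flat-top lag window in the sense of Politis and Romano (1995).

**Theorem 1.** *Let $\alpha=2$ and $\varepsilon\in(0,1)$.*

*(a) There are $C=C(d)$ and $T_0=T_0(d,\varepsilon)$ such that, whenever $T\ge T_0$ and $\log T\ge(1+\varepsilon)\tau_n$,*
$$\mathbb P_f\left(\rho(\hat f,f)>(\log T)^C\,T^{-d/2}\,\|f\|\right)\le\frac1{\log T}\qquad\text{for all }f\in\mathcal S_n\setminus\{0\}.$$

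*(b) If $n\to\infty$ and $\log T\le(1-\varepsilon)\tau_n$, there are orthogonal $f,g\in\mathcal S_n$ with $\|f\|,\|g\|\to1$ such that the total variation distance between $\mathbb P_f$ and $\mathbb P_g$ tends to $0$.*

**Remark 1.** In (b) we have $\rho(f,g)\to\sqrt2$. Hence every estimator has, under one of the two kernels, a relative error above $0.7$ with probability at least $1/2-o(1)$. The power $T^{-d/2}$ in (a) cannot be improved even if only a scalar factor of $f$ is unknown.

### 2.2. Stability of sign retrieval

Lower bounds for the degree of a rational function which is small on one set and large on another go back to Zolotarev, see Newman (1964) and Gonchar (1969). We need a version which involves only the measure of the transition region.

**Lemma 1.** *Let $P_1,P_2\ne0$ be complex polynomials of degree at most $n$, let $\psi$ be a smooth real function on $\mathbb T$, and put*
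$$\phi(x)=\log\left|\frac{P_1(e^{ix})}{P_2(e^{ix})}\right|+\psi(x),\qquad D(\lambda)=\big|\{x\in\mathbb T:|\phi(x)|\le\lambda\}\big|.$$
*If both $\{\phi>0\}$ and $\{\phi\le0\}$ have length at least $2a>0$, then*
$$4\int_0^\infty\log^+\frac a{D(\lambda)}\,d\lambda\le\pi^2\big(n+2\max|\psi'|\big).$$

*Proof.* Let $\Lambda$ be the operator which multiplies the $l$-th Fourier coefficient by $|l|$. For smooth real $u,v$, expansion in Fourier series gives the Douglas formula
$$\iint\frac{(u(x)-u(y))(v(x)-v(y))}{|e^{ix}-e^{iy}|^2}\,dx\,dy=2\pi\int u\,\Lambda v\,dx.\tag{3}$$
By reflecting zeros in the unit circle, we can write
$$\phi=\text{const}+\psi+\sum_{j=1}^n\left(\log|1-z_je^{ix}|-\log|1-z_j'e^{ix}|\right),\qquad|z_j|,|z_j'|\le1.$$
For $0<r<1$, define $\phi_r$ by replacing $z_j,z_j'$ with $rz_j,rz_j'$. If $|z|<1$, then $\Lambda\log|1-ze^{ix}|=(1-p_z(x))/2$, where the Poisson kernel $p_z(x)=(1-|z|^2)/|1-ze^{ix}|^2$ is positive with integral $2\pi$. Hence $\Lambda\phi_r\le\frac12\sum_jp_{rz_j'}+|\Lambda\psi|$. By Parseval's identity, $\int|\Lambda\psi|\le2\pi\max|\psi'|$.

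Apply (3) to $v=\phi_r$ and $u=\chi(\phi_r)$, where $\chi:\mathbb R\to[0,1]$ is smooth and non-decreasing. The right hand side is at most $2\pi^2(n+2\max|\psi'|)$, and the integrand on the left is non-negative. We let $r\to1$ and then $\chi\to\mathbb 1_{(0,\infty)}$. Fatou's lemma yields
$$\iint_{\{\phi>0\}\times\{\phi\le0\}}\frac{|\phi(x)|+|\phi(y)|}{|e^{ix}-e^{iy}|^2}\,dx\,dy\le\pi^2\big(n+2\max|\psi'|\big).$$
With $E(A_1,A_2)=\iint_{A_1\times A_2}|e^{ix}-e^{iy}|^{-2}dx\,dy$, the left hand side equals
$$\int_0^\infty\Big[E(\{\phi>\lambda\},\{\phi\le0\})+E(\{\phi>0\},\{\phi<-\lambda\})\Big]\,d\lambda.$$
Let $D(\lambda)<a$. Each term in brackets then has the form $E(A_1,A_2)$ with disjoint sets satisfying $|A_1|,|A_2|\ge a$ and $2\theta:=2\pi-|A_1|-|A_2|\le D(\lambda)$.

We use the rearrangement inequality on the circle (Friedberg and Luttinger, 1976; Baernstein and Taylor, 1976). It states that the integral of a bounded non-increasing function of the distance over $A\times A'$ does not decrease if $A$ and $A'$ are replaced by concentric arcs of the same lengths. Apply it to $A_1$, the complement of $A_2$ and truncations of the integrand of $E$. It follows that $E(A_1,A_2)$ is at least its value for two arcs with antipodal centres. Computing this value gives
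$$E(A_1,A_2)\ge2\log\frac{\sin((|A_1|+\theta)/2)}{\sin(\theta/2)}\ge2\log\frac{a/\pi}{D(\lambda)/4}\ge2\log\frac a{D(\lambda)}.\qquad\square$$

**Proposition 1.** *For $\varepsilon>0$ there are $\gamma>0$ and $T_0$, depending only on $d$ and $\varepsilon$, with the following property. Let $T\ge T_0$, $\tau\ge(1+\varepsilon)\tau_n$ and $f,g\in\mathcal S_n$, $f\ne0$. Suppose that $B\subset\mathbb T^d$ satisfies*
$$\mu(B)\le T^{-1+\gamma},\qquad\eta:=\int_{\mathbb T^d\setminus B}\min\{1,|G^2/F^2-1|^2\}\,d\mu\le T^{-d+\gamma}.$$
*Then $\rho(f,g)\le16n^d\sqrt\eta\,\|f\|$.*

*Proof.* Choose $\gamma>0$ with $2d-1-6d\gamma>(2d-1)/(1+\varepsilon)^2$. Note that $n\le d\tau^2$. After a change of the sign of $g$, we may assume that $q:=\|f-g\|/\|f+g\|\le1$. It suffices to show $q\le4n^d\sqrt\eta$, because then $q\le1/2$ and $\|f+g\|\le4\|f\|$. Suppose that $q>4n^d\sqrt\eta$.

Put $U=F+G$, $V=F-G$ and $\phi=\log|U/V|$. Since $F$ and $G$ are real,
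$$e^{-|\phi|}=\frac{|F^2-G^2|}{(|F|+|G|)^2}\le\min\{1,|G^2/F^2-1|\}.\tag{4}$$
By (1), the sets $A_U=\{U^2\ge\|f+g\|^2/2\}$ and $A_V=\{V^2\ge\|f-g\|^2/2\}$ have measure at least $1/(2n^d)$. Also by (1), we have $e^{2|\phi|}\le2n^d/q^2$ on $A_U\cap\{\phi\le0\}$ and on $A_V\cap\{\phi>0\}$. By (4), each of the last two sets has measure at most $\mu(B)+2n^d\eta/q^2\le1/(4n^d)$. Hence both $\{\phi>0\}$ and $\{\phi\le0\}$ have measure at least $1/(4n^d)$.

Thus $\mathbb 1_{\{\phi>0\}}$ has variance at least $1/(8n^d)$ under $\mu$. By the Efron–Stein inequality, this variance is at most the sum over the $d$ coordinate directions of the mean variance along circles in that direction. Put $a_0=1/(16dn^d)$. For some direction, a proportion of at least $a_0$ of the circles therefore have variance at least $a_0$.

By Markov's inequality, one of these circles has three further properties: $U$ and $V$ do not vanish identically on it, $B$ occupies a proportion of at most $3T^{-1+\gamma}/a_0$ of it, and the mean of $e^{-2|\phi|}\mathbb 1_{B^c}$ over it is at most $3T^{-d+\gamma}/a_0$. On this circle Lemma 1 applies with $\psi=0$, $a=T^{-\gamma}$ and
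$$D(\lambda)\le\frac{6\pi}{a_0}\left(T^{-1+\gamma}+T^{-d+\gamma}e^{2\lambda}\right)\le T^{2\gamma}\max\{T^{-1},T^{-d}e^{2\lambda}\}.$$
We obtain
$$\pi^2n\ge4\int_0^{d\tau/2}\big(\min\{\tau,d\tau-2\lambda\}-3\gamma\tau\big)\,d\lambda=(2d-1-6d\gamma)\tau^2.$$
This contradicts $\tau\ge(1+\varepsilon)\tau_n$. $\square$

### 2.3. Accuracy of the estimator

**Lemma 2.** *Let $P$ be a complex polynomial in $e^{i\omega_1},\dots,e^{i\omega_d}$ of degree less than $n$ in each variable, and let $\delta,\vartheta\in(0,1]$.*

*(a) For every $\omega$, $\ \max|P|^2\le(4\pi n/\delta)^{d(2n+1)}\int_{\omega+Q_\delta}|P|^2d\mu$.*

*(b) For all $\omega$ outside a set of $\mu$-measure at most $2d^2n^{2d+2}\delta/\vartheta$,*
$$|P(\omega+y)-P(\omega)|\le\vartheta|P(\omega)|\qquad\text{for all }y\in Q_\delta.$$

*Proof.* Let $P\neq0$. We use the bound $|e^{ix}-z|\ge\operatorname{dist}(x,\arg z)/\pi$, valid for all $z\in\mathbb C$.

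(a) For $d=1$, write $|P|=c_0\prod_j|e^{ix}-z_j|$ with $|z_j|\le1$. Then $\max|P|\le2^nc_0$. At least half of any arc of length $2\delta$ has distance at least $\delta/(2n)$ from all $\arg z_j$, and there $|P|\ge c_0(\delta/(2\pi n))^n$. This proves the case $d=1$. The general case follows by applying it to each variable in turn.

(b) Put $\vartheta'=\vartheta/(2\pi dn^d)$ and fix $y\in Q_\delta$. Pass from $\omega$ to $\omega+y$ one coordinate at a time. At each step, factorize $P$ in that coordinate and discard those $\omega$ for which the coordinate is within $n\delta/\vartheta'$ of the argument of a zero. By Fubini's theorem, the discarded set has measure at most $dn^2\delta/(\pi\vartheta')$. For the remaining $\omega$, the quotient $P(\omega+y)/P(\omega)$ is a product of at most $dn$ factors, each within $\pi\vartheta'/n$ of $1$. It therefore differs from $1$ by at most $2\pi d\vartheta'=\vartheta/n^d$.

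The functions $y\mapsto P(\omega+y)-P(\omega)$ belong to a fixed space of dimension $n^d$. Choose $n^d$ points $y_j\in Q_\delta$ which maximize the modulus of the interpolation determinant of this space. By Cramer's rule, every $u$ in the space satisfies $\max_{Q_\delta}|u|\le n^d\max_j|u(y_j)|$. It remains to apply the preceding paragraph to each $y_j$. $\square$

*Proof of Theorem 1(a).* Put $S=F^2$ and $A(\omega)=\int_{\omega+Q_\delta}S\,d\mu$. The Fourier transforms $H,H'$ of $h,h'$ satisfy $|H'|\le|H|\le1$. The normalized Dirichlet kernel of order $b$ is bounded by $1/4$ outside $[-\delta,\delta]$, so $|H|\le e^{-k}$ outside $Q_\delta$. Since $n\le d\tau^2$ and $k\ge\tau^4$, Lemma 2(a) gives
$$e^{-k}\max S\le T^{-d}A(\omega)\qquad\text{for all }\omega.\tag{5}$$
By Lemma 2(b), there is a set $B$ with $\mu(B)\preceq T^{-1}$ such that $S\le4S(\omega)$ on $\omega+Q_{5\delta}$ for all $\omega\notin B$.

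We first consider Step 1. We have $\mathbb E|Y_l(\omega)|^2=\int H(\omega-\lambda)^2S(\lambda)\,\mu(d\lambda)$ and
$$\int_{Q_\delta}H^2d\mu\ge\sum_th(t)^2-e^{-2k}\ge T^{-d}/2.$$
Moreover, $\omega+Q_{2\delta}\subset[\omega]+Q_{3\delta}\subset\omega+Q_{4\delta}$. Together with (5), this shows that $\bar w=\mathbb Ew/L$ satisfies $\bar w\ge T^{-d}A/2$ everywhere and $\bar w\preceq T^{-2d}S$ outside $B$.

A non-negative quadratic form $W$ in centred Gaussian variables with $\mathbb EW=1$ satisfies $\mathbb Ee^{-W}\le3^{-1/2}$ and $\mathbb Ee^{W/4}\le\sqrt2$, as one sees by diagonalization. Hence, at a given grid point, the inequalities $\bar w\le w\le4L\bar w$ fail with probability at most $e\,3^{-L/2}+(\sqrt2/e)^L$. There are at most $T^d$ grid points. So with probability at least $1-1/T$,
$$A\le2T^dw\ \text{ on }\mathbb T^d,\qquad w\preceq T^{-2d}S\ \text{ outside }B.\tag{6}$$

We turn to Step 2. The covariance function of $X$ vanishes outside $Q_n$, and $h'=1/N_0$ at the lattice points of $\operatorname{supp}h+Q_n$. Since $\sum h(t)=1$, it follows that $\mathbb EI=S$ exactly.

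If each of $Y,\tilde Y$ is one of $Y_0,Y_0'$, then
$$\left|\mathbb EY(\omega)\overline{\tilde Y(\omega')}\right|\le\int|H(\omega-\lambda)H(\omega'-\lambda)|\,S(\lambda)\,\mu(d\lambda).$$
By (5) and the Cauchy–Schwarz inequality, this is at most $2\sqrt{A(\omega)A(\omega')}$. If $\omega-\omega'\notin Q_{2\delta}$, it is at most $T^{-d}\sqrt{A(\omega)A(\omega')}$. As $\overline{Y(\omega)}=Y(-\omega)$ and $A$ is even, the formula for Gaussian fourth moments gives
$$|\operatorname{Cov}(I(\omega),I(\omega'))|\le CT^{2d}A(\omega)A(\omega')\left[\mathbb 1_{Q_{2\delta}}(\omega-\omega')+\mathbb 1_{Q_{2\delta}}(\omega+\omega')+T^{-2d}\right].$$
The integral of the bracket with respect to either variable is $\preceq T^{-d}$. Hence, for bounded real $\psi$,
$$\operatorname{Var}\int I\psi\,d\mu\preceq T^d\int\psi^2A^2\,d\mu.\tag{7}$$

Condition on $w$, which is independent of $I$, and assume (6). Let $\|\cdot\|_w$ be the norm of $L^2(w^{-2}\mu)$. Let $\Pi$ be the orthogonal projection in this space onto the real trigonometric polynomials of degree less than $n$ in each variable. Their space has an orthonormal basis $(e_j)$ with $(2n-1)^d$ elements. Taking $\psi=e_j/w^2$ in (7) and using (6), we get
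$$\mathbb E\big(\|\Pi I-S\|_w^2\,\big|\,w\big)\preceq T^{3d}.$$
By Pythagoras' theorem, $g=\hat f$ minimizes $\|\Pi I-G^2\|_w$, so $\|G^2-S\|_w\le2\|\Pi I-S\|_w$. By (6) and Markov's inequality,
$$\int_{\mathbb T^d\setminus B}|G^2/F^2-1|^2\,d\mu\preceq T^{-4d}\|G^2-S\|_w^2\preceq T^{-d}$$
with conditional probability at least $1-1/(2\tau)$. Proposition 1 completes the proof. $\square$

### 2.4. Optimality of the threshold

In the next lemma, $\mu$ is either the uniform distribution on $\mathbb T^d$ or the measure $(2\pi)^{-d}d\xi$ on $\mathbb R^d$.

**Lemma 3.** *Let $U,V$ be real, even, square integrable and non-zero almost everywhere. Consider the centred stationary Gaussian fields with spectral densities $(U\pm V)^2$ with respect to $\mu$, observed on a set $\Theta$. Suppose that $|q(U+iV)|^2\le K\int|q(U+iV)|^2d\mu$ holds pointwise, with a function $K$, for every linear combination $q$ of the functions $e^{i\langle t,\cdot\rangle}$, $t\in\Theta$. Put*
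$$J^2=\int\min\{U^2/V^2,V^2/U^2\}\,K\,d\mu.$$
*Then the two laws have total variation distance at most $4J$, and the ratio of the two marginal variances tends to $1$ as $J\to0$.*

*Proof.* It suffices to consider finite $\Theta$. The spectral densities are $S(1\pm\varphi)$ with $S=U^2+V^2$ and $\varphi=2UV/S$. Take an orthonormal basis $(q_j)$ of the span of the exponentials in $L^2(S\mu)$, with real coefficients. In the corresponding coordinates, the covariance matrices are $\mathrm{Id}\pm\Phi$, where $\Phi_{jl}=\int q_j\bar q_l\varphi S\,d\mu$. The hypothesis gives $S\sum_j|q_j|^2\le K$. By Bessel's inequality, the Hilbert–Schmidt norm of $\Phi$ satisfies $\|\Phi\|_{HS}^2\le\int\varphi^2K\,d\mu\le4J^2$. This implies the claim on variances. If $J\le1/4$, the Kullback–Leibler divergence of either law from the standard Gaussian law is at most $\|\Phi\|_{HS}^2/2$, and Pinsker's inequality applies. For $J>1/4$ the bound $4J$ is trivial. $\square$

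The following construction is that of Newman (1964), with the graded spacing of zeros known from Vyacheslavov (1977) and Ganelius (1979). We include the proof for the range that we need.

**Lemma 4.** *Let $\gamma\in(0,1)$. For large $T$ there is a polynomial $p(x)=\prod_{j=1}^m(x+a_j)$ with $a_j>0$ such that*
$$m\le(1+3\gamma)\left(d-\tfrac12+3\gamma\right)\frac{\tau^2}{\pi^2},\qquad\frac{p(-x)^2}{p(x)^2}\le\frac{T^{-d-\gamma}}x\quad\text{for }T^{-1-\gamma}\le x\le1.$$

*Proof.* Put $\sigma(u)=((d+3\gamma)\tau-u)/\pi^2$ on $[-\gamma\tau,(1+2\gamma)\tau]$, so that $\sigma\ge\gamma\tau/\pi^2$. Fill this interval with points $u_1<\dots<u_m$ such that $\int_{u_j}^{u_{j+1}}\sigma=1$, and set $a_j=e^{-u_j}$. The bound on $m$ follows from $m\le1+\int\sigma$.

For $x=e^{-t}$ we have $\log|p(x)/p(-x)|=\sum_j\ell(t-u_j)$, where $\ell(u)=-\log|\tanh(u/2)|$. The function $\ell$ is positive, even and decreasing on $(0,\infty)$, and $\int_0^\infty\ell=\pi^2/4$. Fix $R>0$. Uniformly in $0\le t\le(1+\gamma)\tau$, the gaps between the $u_j$ which meet $[t-R,t+R]$ are at most $\Delta=(1+o(1))/\sigma(t)$. The sum is therefore at least $(2/\Delta)\int_\Delta^R\ell$. For large $R$ and $T$, this exceeds $((d+\gamma)\tau-t)/2$. $\square$

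*Proof of Theorem 1(b).* We may assume that $T=\lfloor e^{(1-\varepsilon)\tau_n}\rfloor$. Take $p$ from Lemma 4 and put $l=\lceil d/\gamma\rceil$. If $\gamma$ is small enough, then $2(m+l)+4\le n$ for large $n$. With $x=\cos\omega_1$, put
$$U=x^lp(x)W,\qquad V=x^lp(-x)W,$$
where $W=1$ for odd $n$ and $W=(1-\theta x)\prod_j\cos(\omega_j/2)$ for even $n$. Then $F=U+V$ and $G=U-V$ belong to kernels $f,g\in\mathcal S_n$.

The function $x^{2l}(p(x)^2-p(-x)^2)$ is odd in $x$ and has the sign of $x$. Thus $\int FG\,d\mu=0$ for odd $n$. For even $n$, the factor of $W^2$ which depends on $\omega_1$ is $(1-\theta x)^2(1+x)/2$. The integral $\int FG\,d\mu$ is then positive for $\theta=0$ and negative for $\theta=1$, and we choose $\theta$ so that it vanishes.

For $q$ as in Lemma 3, the function $q(U+iV)$ is a sum of at most $2T^d$ orthogonal exponentials with frequencies in $Q_{2T}$. It vanishes to order $l$ at $\omega_1=\pm\pi/2$. By the Cauchy–Schwarz inequality and Taylor's formula, we may take
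$$K=2T^d\min\{1,(\pi T|x|)^{2l}\}.$$
Splitting the integral at $|x|=T^{-1-\gamma}$ gives
$$J^2\le2T^d(\pi T^{-\gamma})^{2l}+2T^{-\gamma}\int_{|x|\ge T^{-1-\gamma}}\frac{d\mu}{|x|}=O(\tau T^{-\gamma}).$$
We divide both kernels by $\|f\|$ and apply Lemma 3. $\square$

### 2.5. The transition to non-Gaussian fields

For $\alpha<2$, a very large value of the noise leaves a copy of the kernel in the sample, cf. Rootzén (1978) and Davis and Resnick (1985). The next theorem shows when this effect takes over. Put $\tau_{n,2}=\tau_n$ and
$$\tau_{n,\alpha}=\min\left\{\tau_n,\ \frac1d\log\frac1{2-\alpha}\right\},\qquad1<\alpha<2.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. The index $\alpha\in(1,2]$ is known, and both $\alpha$ and $T$ may depend on $n$.*

*(a) If $\log T\ge(1+\varepsilon)\tau_{n,\alpha}+27\log n$, there is an estimator $\tilde f$ such that $\rho(\tilde f,f)/\|f\|\to0$ in probability, uniformly in $f\in\mathcal S_n\setminus\{0\}$.*

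*(b) If $\log T\le(1-\varepsilon)\tau_{n,\alpha}-2\log n$, the conclusion of Theorem 1(b) holds.*

*Proof.* Let $\varphi_\alpha(u)=e^{-|u|^\alpha/2}$. The derivative $\partial_\alpha\varphi_\alpha$ is bounded in $H^1(\mathbb R)$ for $1\le\alpha\le2$, and the $L^1$-norm of a function is bounded by a multiple of the $H^1$-norm of its Fourier transform. So the law of $Z_t$ is within $C(2-\alpha)$ of the standard Gaussian law in total variation. Consequently, $\mathbb P_f$ differs from its Gaussian counterpart by at most $C(2-\alpha)(T+n)^d$.

Together with Theorem 1(b), this proves (b). It also proves (a) if $\alpha=2$ or $d^{-1}\log(1/(2-\alpha))\ge(1+\varepsilon)\tau_n$, by applying $\hat f$ to a subwindow of side length $\lceil e^{(1+\varepsilon/2)\tau_n}\rceil$.

In the remaining case, $\log(1/(2-\alpha))=O(\sqrt n)$ and $T^d\ge n^{27d}/(2-\alpha)$. Put $z_0=n^{3d+5}$ and $z_1=n^{5d+8}$. By passing to a subwindow, we may assume that $T=\lceil(nz_1^\alpha/(2-\alpha))^{1/d}\rceil$. For $z\ge2$,
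$$c(2-\alpha)z^{-\alpha}\le\mathbb P(|Z_t|>z)\le C(2-\alpha)z^{-\alpha}\log z+2e^{-z^2/8}.\tag{8}$$
For the lower bound, note that the Lévy measure gives mass $\pi^{-1}\Gamma(\alpha)\sin(\pi\alpha/2)z^{-\alpha}$ to $\{|x|>z\}$. Consider the event that there is exactly one such jump and that the symmetric remainder has the same sign. For the upper bound, take a smooth $\chi$ with $\mathbb 1_{[-1/2,1/2]}\le\chi\le\mathbb 1_{[-1,1]}$. Compare $\mathbb E\chi(Z_t/z)$ with its Gaussian value by Fourier inversion, using $|\varphi_\alpha(u)-\varphi_2(u)|\le(2-\alpha)(|u|^\alpha+u^2)\,|\log|u||$.

By (8), a union bound and exchangeability, the following statements about the variables $Z_t$ which enter the sample hold with probability tending to $1$:

* Their largest modulus $Z^*$ exceeds $z_1$ and is attained in $\Theta=\{0,\dots,T-n\}^d$.
* No two of them whose indices differ by an element of $Q_{2n}$ both exceed $z_0$ in modulus.

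For $t\in\Theta$, let $v_t\in\mathcal S_n$ be the symmetric part of the array $(X(t+\mathbf j))_{\mathbf 1\le\mathbf j\le\mathbf n}$. With $f$ extended by zero,
$$v_t=\sum_{|r|_\infty<n}Z_{t+r}u_r,\qquad u_r=\tfrac12(f_{\mathbf j-r}+f_{\mathbf j+r})_{\mathbf 1\le\mathbf j\le\mathbf n}.$$
Here $u_0=f$. For $r\ne0$, the functions $f$ and $f(\cdot+2nr)$ have disjoint supports, so telescoping gives $\|f-f(\cdot+2r)\|\ge\sqrt2\|f\|/n$. By the parallelogram identity, $\|u_r\|\le(1-1/(4n^2))\|f\|$.

In each $v_t$, the terms other than the one with the largest $|Z_{t+r}|$ have total norm at most $(2n)^dz_0\|f\|\le2^dn^{-d-3}Z^*\|f\|$. Let $t$ maximize $\|v_t\|$. Comparison with the position of $Z^*$ shows that the largest $|Z_{t+r}|$ occurs at $r=0$ and that
$$\|v_t-Z_tf\|=O(n^{-d-3})\|v_t\|.$$
As $\|\cdot\|\le\|\cdot\|_\alpha\le n^{d/2}\|\cdot\|$ on $\mathcal S_n$, we also have $\|v_t\|_\alpha=(1+o(1))|Z_t|\|f\|_\alpha$.

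Finally, the observations on $n\mathbb Z^d$ are independent copies of $\|f\|_\alpha Z_0$. Let $\hat\sigma$ be the median of their moduli divided by the median of $|Z_0|$. Then $\hat\sigma/\|f\|_\alpha\to1$ in probability, uniformly in $\alpha$, because the stable density is positive and jointly continuous for $1\le\alpha\le2$. The estimator $\tilde f=\hat\sigma v_t/\|v_t\|_\alpha$ has the required property. $\square$

## 3. Estimation of smooth kernel functions

We now drop the assumption that $f$ is a step function. Let $\alpha=2$, $s>0$ and $F(\xi)=\int f(x)e^{-i\langle x,\xi\rangle}dx$. Let $\mathcal F_s$ be the set of real symmetric functions supported in $Q_{1/2}$ with
$$(2\pi)^{-d}\int(1+|\xi|^2)^sF(\xi)^2\,d\xi\le1.$$

**Theorem 3.** *Let $\alpha=2$ and let $X$ be observed on all of $[0,T]^d$. For large $T$,*
$$c\,(\log T)^{-2s}\le\inf_{\tilde f}\sup_{f\in\mathcal F_s}\mathbb E_f\,\rho(\tilde f,f)\le C\,(\log T)^{-2s},$$
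*where the infimum is taken over all estimators.*

*Proof of the upper bound.* Put $k=\lceil\tau^5\rceil$, $\vartheta=T^{-1/8}$ and $R=c_0\tau^2$, where $c_0\in(0,1)$ will be chosen below. Let $h$ be the $k$-fold convolution of the indicator of $Q_{\sqrt T/k}$, normalized by $\|h\|=1$, and let $H$ be its Fourier transform. Then $(2\pi)^{-d}H^2$ is a probability density. Since $H$ is a product of $k$-th powers of sinc functions, this density has mass at most $e^{-k}$ outside $Q_\delta$, where $\delta=3k/\sqrt T$.

The window contains $L=\lfloor\sqrt T/4\rfloor$ cubes $t_l+\operatorname{supp}h$ on which the field is independent. Put
$$\hat v(\xi)=\frac1L\sum_{l=1}^L\left|\int h(t)X(t_l+t)e^{-i\langle t,\xi\rangle}dt\right|^2,\qquad v_f=(2\pi)^{-d}H^2*F^2.$$
Call $g\in\mathcal F_s$ *admissible* if $|\hat v-v_g|\le\vartheta v_g$ on $Q_R$ outside a set of Lebesgue measure at most $\vartheta$. The admissible kernels form a compact subset of $L^2$. Let $\tilde f$ be a measurable selection from this set, and $\tilde f=0$ if it is empty.

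We have $\mathbb E\hat v=v_f$ and $\operatorname{Var}\hat v\le2v_f^2/L$. By the inequalities of Chebyshev and Markov, the true kernel is admissible with probability $1-O(R^d\vartheta)$. Since $\rho\le2$ on $\mathcal F_s$, it suffices to show that any two admissible kernels satisfy $\rho(f,g)\le4R^{-s}$.

We first remove the smoothing. For $|x_j|\le1/2$ and $|\xi_j|\le2R$ we have $e^{-ix_j\xi_j}=z^{-8Rx_j}$, where $z=e^{i\xi_j/(8R)}$ satisfies $|z-1|\le1/4$. This power of $z$ is holomorphic and bounded by $4^{4R}$ for $|z-1|\le3/4$. Taylor expansion at $z=1$ shows that, on $Q_{2R}$, the function $F$ is within $e^{-k}$ of a polynomial of degree less than $k$ in each $e^{i\xi_j/(8R)}$. We apply Lemma 2(b) to this polynomial and use $|F|\le1$. This gives $|v_f-F^2|\le3\vartheta F^2+Ce^{-k}$ on $Q_R$ outside a set of measure $\preceq\delta/\vartheta\preceq T^{-3/8}$. The same holds for $g$. Hence there is a set $B$ with $|B|\le3\vartheta$ such that
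$$|F^2-G^2|\le C\vartheta(F^2+G^2)+Ce^{-k}\qquad\text{on }Q_R\setminus B.\tag{9}$$

Suppose that $\rho(f,g)>4R^{-s}$, and put $U=F+G$, $V=F-G$ and $\phi=\log|U/V|$. By the Sobolev condition, the integrals of $U^2$ and $V^2$ over $Q_R$ are at least $R^{-2s}$. Both functions are Lipschitz with constant $C$. So $Q_R$ contains balls of radius $r=R^{-s-d}$, with centres $\xi_U$ and $\xi_V$, on which $|U|\ge r$ and $|V|\ge r$, respectively. By (9), $|UV|\le C\vartheta$ on $Q_R\setminus B$. Thus, outside $B$, we have $\phi>0$ on the first ball and $\phi<0$ on the second.

For $|y|<r/2$, consider the segment
$$\xi(z)=y+\tfrac{1+z}2\,\xi_U+\tfrac{1-z}2\,\xi_V,\qquad z\in[-1,1].$$
By Fubini's theorem, we can fix $y$ such that $\{z:\xi(z)\in B\}$ has length at most $T^{-1/9}$.

The entire function $U(\xi(z))$ is bounded by $2e^{dR|z|/2}$ and has modulus at least $r\ge e^{-R}$ at $z=1$. By Jensen's formula, it has $O(R)$ zeros $z_j$ in the disc $|z|<3$. Write
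$$\log|U(\xi(z))|=\sum_j\log|z-z_j|+\psi_U(z).$$
The function $\psi_U$ is harmonic in this disc. The maximum principle on $|z|\le4$ gives $\psi_U\le O(R)$, and $\psi_U(1)\ge-O(R)$. By Harnack's inequality, $\psi_U$ and its gradient are $O(R)$ on $[-1,1]$. The same holds for $V$, and the implied constants depend only on $d$. In particular, $|U(\xi(z))|\ge e^{-\tau^4}$ at all $z\in[-1,1]$ with distance at least $1/T$ from the $z_j$. By (9) and the identity in (4), we conclude that $|\phi(\xi(z))|\ge\tau/9$ outside a set of length at most $2T^{-1/9}$.

Now substitute $z=\cos x$. The function $\phi(\xi(\cos x))$ has the form required in Lemma 1, with degree $O(R)$ and $\max|\psi'|=O(R)$. Under this substitution, a set of length $l$ has a preimage of length between $2l$ and $C\sqrt l$. Hence we may take $a=R^{-C}$, and $D(\lambda)\le T^{-1/19}$ for $\lambda<\tau/9$. Lemma 1 yields $\tau^2/45\le C_0R$, where $C_0$ depends only on $d$. This is a contradiction if $c_0<1/(45C_0)$. $\square$

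*Proof of the lower bound.* Apply Lemma 4 with $\gamma=1/2$ and $T^{2d}$ in place of $T$. Multiply the resulting polynomial by a power of $1+x$ with exponent at least $d$. We obtain a polynomial $p$ of degree $m=\lceil C\tau^2\rceil$ with
$$\frac{p(-x)^2}{p(x)^2}\le(1-x)^{2d}\min\{1,T^{-2d}/x\},\qquad0<x\le1.\tag{10}$$
For $\lambda>0$, put
$$x=\frac{|\xi|^2-\lambda^2}{|\xi|^2+\lambda^2},\qquad W(\xi)=\prod_{j=1}^d\left(\frac{\sin(\xi_j/6m)}{\xi_j/6m}\right)^{3m},$$
$$U=(|\xi|^2+\lambda^2)^m\,p(x)\,W,\qquad V=(|\xi|^2+\lambda^2)^m\,p(-x)\,W.$$
Both functions have the form $PW$ with a real even polynomial $P$ of degree at most $2m$. By the Paley–Wiener theorem, they are the Fourier transforms of real symmetric functions $u,v$ supported in $Q_{1/2}$.

For $|\xi|_\infty\ge m$, Chebyshev's bound on the growth of polynomials gives $|P(\xi)|\le(2|\xi|_\infty/m)^{2m}\max_{Q_m}|P|$. Expansion in Legendre polynomials and the bound $W\ge C^{-m}$ on $Q_m$ give $\max_{Q_m}|P|\le C^m\|PW\|$. Since $|W(\xi)|\le(6m/|\xi|_\infty)^{3m}$, it follows that
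$$|P(\xi)W(\xi)|\le(C_1m/|\xi|_\infty)^m\,\|PW\|,\qquad|\xi|_\infty\ge m.$$
Therefore, uniformly in $P$,
$$\int_{\mathbb R^d\setminus Q_{2C_1m}}(1+|\xi|^2)^s(PW)^2\,d\xi=o(\|PW\|^2).\tag{11}$$

As $p(-1)=0\ne p(1)$, the ratio $\|V\|/\|U\|$ tends to $0$ as $\lambda\to0$ and to infinity as $\lambda\to\infty$. Choose $\lambda$ with $\|U\|=\|V\|$. Then $\lambda\le Cm$. Otherwise we would have $x\le-1/2$ and hence $|U|\le|V|/2$ on $Q_{2C_1m}$, which contradicts (11).

Multiply $u$ and $v$ by a common factor so that $\|u\|=\|v\|=cm^{-s}$. For small $c$, (11) shows that $f=u+v$ and $g=u-v$ belong to $\mathcal F_s$. Moreover, $\rho(f,g)=2cm^{-s}$.

In Lemma 3 we may take $K=(T+1)^d$, because $q(U+iV)$ is the Fourier transform of a function supported in a cube of side length $T+1$. The image of Lebesgue measure under $\xi\mapsto x$ has density $C\lambda^d(1+x)^{d/2-1}(1-x)^{-d/2-1}$. By (10),
$$J^2\le CT^d\lambda^d\int_0^1\min\{1,T^{-2d}/x\}\,dx\preceq T^{-d}.$$
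So the total variation distance between the two laws tends to $0$. Consequently, every estimator has risk at least $(1/4-o(1))\rho(f,g)$ under $f$ or under $g$. $\square$

## 4. Practical issues and open problems

The root-exponential sample size in Theorem 1 is caused entirely by the unknown signs of $F$. If $F,G\ge0$, then $\|f-g\|^2\le\int|F^2-G^2|\,d\mu$. For kernels with non-negative $F$, the empirical covariances therefore give a consistent estimator from a sample of size polynomial in $n$. Prior knowledge of the signs is thus very valuable when $\alpha$ is equal or extremely close to $2$.

Without such knowledge, the spectrum has to be fitted accurately where it is small. This is the purpose of the weights in (2). To see the need for it, let $n=2m+1\ge3$ and
$$F,G=(1+\cos\omega_1)^m\pm(1-\cos\omega_1)^m.$$
The corresponding kernels are orthogonal, but their Gaussian covariance functions differ on the lattice by at most $16n2^{-n}\|f\|^2$. A guarantee which uses only an additive error bound of order $T^{-d/2}$ for the covariances therefore requires $\log T$ of order $n$ instead of $\sqrt n$.

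All our results concern the worst case, and a particular kernel may be much easier to estimate. The parameters in Section 2.1 were chosen to keep the proof short and are not tuned for moderate $T$.

Several questions remain open. The criterion (2) is not convex, and we do not know whether the threshold can be attained in time polynomial in the sample size. We have not determined the second order term of the threshold or the exact constant in Theorem 3. Finally, Theorem 2 does not cover skewed random measures, and the upper bound of Theorem 3 does not cover lattice observations, where aliasing can hide the small values of the spectral density.
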